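# Fixed-Time Learning of Analytic Systems without Rank Conditions for Safe Control Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one explicit bounded input, applied for an arbitrarily short prescribed time $T$, determines the behavior of an unknown real analytic, control-affine system with Hölder stability. The system is not parameterized, and only a noisy output is measured. Bounds are assumed on the state dimension and on the holomorphic extension of the system near the states reachable within a finite horizon. If the responses of two such systems to this input differ by $\varepsilon$, then their responses to every admissible input differ over the horizon by at most $C\varepsilon^{c/\log(1/T)}$. The constants are not explicit, but they are uniform over the class: no accessibility, observability, or singular-value condition enters. For small noise levels $\Upsilon$, this yields an output-feedback controller whose safety margin over the horizon is within $C\exp(-c\sqrt{\log(1/\Upsilon)})$ of the best margin attainable with a known model. An example shows that both rates are optimal up to the constants.

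*Key words:* safety-critical systems; fixed-time identification; universal inputs; non-parametric uncertainty; propagation of smallness.

## 1. Introduction

A controller with limited authority must act well before a constraint is reached, and so it must know how the plant behaves at states not yet visited. Control barrier functions [1] draw this knowledge from a model. When the model is uncertain, robust designs guard against every admissible error [2], adaptive designs estimate finitely many parameters [3], and learning-based designs enlarge a safe set as data accumulate [4]. This paper asks how much of the missing knowledge can be acquired within a short time fixed in advance.

Black, Arabi, and Panagou [5] observed that safe control requires only the *effect* of the uncertainty, so that a rank-deficient regressor need not prevent fixed-time learning. Their guarantees assume a linear parameterization, a regressor with constant nullspace, and a lower bound on its smallest nonzero singular value. They leave nonlinearly parameterized and non-parametric uncertainty open. Later fixed-time designs assume an exact finite-dimensional Koopman model [6] or interval excitation [7]. Analyticity has recently been used to obtain finite-sample rates [8] and a zero-one law for one-shot identification [9], in both cases for a finite, linearly parameterized dictionary.

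For exact data, much more is known. Sussmann [10] proved that an analytic system has a *universal input*, which separates any two states that some input separates. Sontag and Wang [11] showed that a generic smooth input does so for all analytic systems at once. These theorems give no rate in the presence of noise. Noise-robust universal inputs have been designed for linear systems [12].

Here, a quantitative form of the theorems of [10, 11] is proved. A single self-similar input recovers the input-output map on a finite horizon with a Hölder estimate that is uniform over all analytic systems of bounded dimension and bounded holomorphic norm. When the state is measured, it also recovers the vector fields on the whole reachable set. The main difficulty is uniformity. The data lie on a curve of finite length, while the reachable set may be arbitrarily thin and may change dimension within the class. This degeneracy cannot be assumed away, since the joint state of two nearly identical models stays near the diagonal.

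The proof draws on several earlier ideas. Its charts follow the scaling maps of Nagel, Stein, and Wainger [13] and Street [14], but need no bracket-generating or finite-generation hypothesis. Its Wronskian step is an approximate version of arguments behind Nagano's theorem [15] and Shidlovskii's lemma [16]. Repeated reduction of a doubling index is the method of Logunov and Malinnikova [17], and Lemma 2 is a simple deterministic relative of Norris's lemma [18]. That a smooth curve can be non-pluripolar is due to Diederich and Fornæss [19].

Section 2 states the problem. Section 3 proves the stability estimate, and Section 4 applies it to noisy data and safe control. Section 5 shows that the rates are optimal, and Section 6 concludes.

## 2. Mathematical Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\mathbb D^d$ is the open unit polydisc in $\mathbb C^d$. The time-one flow of a vector field $Y$ is $e^Y$, and $\phi^*$ denotes pull-back by $\phi$. The standard basis of $\mathbb R^m$ is $\mathbf e_1,\dots,\mathbf e_m$, and $\mathbf e_0=0$. The positive constants $C,c$ may change from line to line.

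Consider the system

$$\dot x=f(x)+g(x)u+\omega(t),\qquad x(0)=x_0,\qquad y=q(x)+\delta(t),\tag{1}$$

on a finite horizon $[0,T_f]$, where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $u$ is measurable with values in $[-1,1]^m$. The measurable perturbations satisfy $\|\omega\|,\|\delta\|\le\Upsilon$. The entire *plant* $\sigma=(f,g,q,x_0)$ is unknown. For $\omega=\delta=0$, let $y^u_\sigma$ be its output and $\mathcal R$ the set of states it can reach within the horizon.

**Assumption 1.** *All unperturbed solutions exist on $[0,T_f]$, and $f,g,q$ extend holomorphically to $\mathcal R+R\,\mathbb D^n$ with norm at most $K$.*

Let $\Sigma$ be the class of such plants for given $n,m,p,R,K,T_f$. Plants of lower order are included by adding inactive states. The following classical facts will be used.

**Lemma 1.**

1. [20, Thm. 4.1.9] *Suppose that plurisubharmonic functions on a domain are uniformly bounded above and do not tend to $-\infty$ uniformly on compact sets. Then a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic $\psi\not\equiv-\infty$.*
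2. (Siu [21]) *For such $\psi$ and $\kappa>0$, the points $z$ at which the Lelong number $\lim_{s\to0}\sup_{\|x-z\|<s}\psi(x)/\log s$ is at least $\kappa$ form a proper analytic subset.*
3. (Milloux [22, Ch. IV]) *If $F$ is holomorphic with $|F|\le1$ on $\mathbb D$, and $|F|\le\varepsilon\le1$ on a curve from $0$ to $\partial\mathbb D$, then $|F(\zeta)|\le\varepsilon^c$ for $|\zeta|\le4/5$, with $c$ absolute.*

**Problem 1.** *Given $T>0$, design an input on $[0,T]$ and a subsequent control law, using only knowledge of $\Sigma$ and $\Upsilon$, such that:*

1. *the data gathered by time $T$ determine $y_\sigma^u$ for every $u$, up to an error bounded by a power of $\Upsilon$ uniformly over $\Sigma$;*
2. *the plant is kept safe on $[0,T_f]$ whenever a controller that knows $\sigma$ could do so with a small margin.*

## 3. Model Adaptation

### 3.1 The probing input

**Definition 1.** Let $b=2m+3$, and divide $[0,1]$ into $b$ equal intervals numbered $0,\dots,2m+2$. On the interior of interval $2i+1$, called a *gap*, set $u^*=\mathbf e_i$. On each closed even-numbered interval, called a *cell*, repeat the construction. The points in no gap form a Cantor set $\mathcal C$ of measure zero, on which $u^*=0$. The *probe of duration $T$* is $u_T(t)=u^*(t/T)$.

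The analysis uses normalized coordinates. For $0\le d\le n$, let $\mathcal S_d$ be the set of systems $X=(X_0,\dots,X_m)$ of holomorphic vector fields on $\mathbb D^d$ with $\|X_i\|\le1$.Until Theorem 1, constants depend only on $n$ and $m$, base points $z$ lie in $\frac14\mathbb D^d$, and $F$ denotes a holomorphic function on $\mathbb D^d$ with $|F|\le1$.

Let $\Gamma(z,r)=\{z(t):t\in\mathcal C\}$, where $\dot z=r\big(X_0+\sum_i u_i^*(t)X_i\big)$ and $z(0)=z$. By self-similarity, for each $l\ge0$ the set $\Gamma(z,r)$ is a union of *pieces* $\Gamma(z_1,rb^{-l})$, one of which starts at $z_1=z$.

Reachable sets will be replaced by larger balls with better closure properties. Define

$$\mathcal Y_0(\rho)=\{\zeta X_i:|\zeta|\le\rho\},$$

$$\mathcal Y_{j+1}(\rho)=\{\alpha Y+\beta Z,\ (e^Y)^*Z\ :\ Y,Z\in\mathcal Y_j(\rho),\ |\alpha|,|\beta|\le1\},$$

with complex coefficients. A level $J$ is fixed in Lemma 3. Elements of $\mathcal Y_J(\rho)$ are *derived fields* of size $\rho$. A composition $e^{Y_1}\circ\dots\circ e^{Y_n}$ of their flows is a *word* of size $\rho$. Set

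$$\mathcal B(z,\rho)=\{\phi(z):\phi\text{ a word of size }\rho\},\qquad M(z,\rho)=\max_{\mathcal B(z,\rho)}|F|,$$

$$V(z,\rho)=\max_{Y_i\in\mathcal Y_J(\rho)}|\det(Y_1(z),\dots,Y_d(z))|.$$

Let $W(z)$ be the corresponding maximal determinant over iterated Lie brackets of the $X_i$ of length at most $d$.

For $\rho\le\rho_*$, with $\rho_*$ small in terms of $J$, derived fields have $C^1$-norm $O(\rho)$ on $\frac9{10}\mathbb D^d$. In particular, $V\le\min\{C\rho,e^{-1}\}$ for $d\ge1$.

By the Gronwall and Cauchy inequalities, derived fields, words, brackets, and trajectories are Lipschitz in $X$ for the supremum norm, and continuous under locally uniform convergence. A holomorphic map that relates two systems also relates these objects. Size $\rho$ for $\kappa X$ is the same as size $\kappa\rho$ for $X$.

Replacing $X$ by $\zeta X$ makes each word holomorphic in $\zeta$. Hadamard's three-circles theorem therefore shows that $\log M$ and $\log V$ are convex in $\log\rho$. Both are nonpositive at $\rho_*$. Hence, for $\rho_2\le\rho_1\le\rho\le\rho_*^2$,

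$$M(z,\rho)\ge\rho^\kappa\quad\Longrightarrow\quad M(z,\rho_2)\ge(\rho_2/\rho_1)^{2\kappa}M(z,\rho_1).\tag{2}$$

In particular,

$$M(z,\rho^\gamma)\ge M(z,\rho)^{2\gamma}\qquad(\gamma\ge1).\tag{3}$$

The same statements hold for $V$.

**Lemma 2.** *Let $r\le\rho_*$. If $|F|\le\varepsilon\le1$ on $\Gamma(0,r)$, then $|X_iF|\le C\sqrt\varepsilon/r$ there. A holomorphic germ at $0$ that vanishes on $\Gamma(0,r)$ also vanishes on $\mathcal B(0,\rho)$ for small $\rho$.*

*Proof.* Each $t\in\mathcal C$ lies in a cell of length $s=b^{-l}$. This cell contains a gap of length $s/b$ on which $u^*=\mathbf e_i$, and the endpoints of the gap belong to $\mathcal C$. The difference quotients of $F$ across these gaps bound $X_0F$ and $(X_0+X_i)F$ at $z(t)$ by $C(\varepsilon/(rs)+rs)$. Take $s$ comparable to $\sqrt\varepsilon$, or let $s\to0$ if $\varepsilon=0$.

For the second claim, iteration shows that all derivatives $X_{i_1}\cdots X_{i_j}F(0)$ vanish. For a word $\phi$ of $\zeta X$, the Taylor coefficients of $F(\phi(0))$ in $\zeta$ are linear combinations of these derivatives. ∎

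### 3.2 Uniform charts

A system in the variables $(a,w)\in\mathbb D^k\times\mathbb D^{d-k}$ is called *$k$-affine* if its $a$-components depend only on $a$ and its $w$-components are affine in $w$. The next lemma holds without any rank assumption.

**Lemma 3.** *There exist $J,\rho_*,A_0$ with the following property. Given $X\in\mathcal S_d$, a base point $z$, and $\rho\le\rho_*$, there are numbers $\lambda_0=\frac14$, $\lambda_1,\dots,\lambda_d\ge0$, $\lambda_{d+1}=0$ satisfying*

$$\lambda_{j+1}\le3\lambda_j,\qquad\lambda_1\cdots\lambda_d\le V(z,\rho).\tag{4}$$

*For each $k$ with $\lambda_k>0$, put $\tau_k=\lambda_{k+1}/\lambda_k$. There is a holomorphic map $\Pi_k:\mathbb D^k\times\mathbb D^{d-k}\to\frac12\mathbb D^d$ with $\Pi_k(0)=z$ such that:*

1. *$\Pi_k(a,0)\in\mathcal B(z,\rho)$, and for a constant unitary $U$,*
$$D\Pi_k=(I+O(\rho))\,U\operatorname{diag}(\lambda_1,\dots,\lambda_k,\lambda_k,\dots,\lambda_k),$$
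*where the error term vanishes at the origin.*
2. *$X^k=\Pi_k^*(\rho X/A_0)$ belongs to $\mathcal S_d$, and its $w$-components on $\{w=0\}$ have norm at most $\tau_k$.*
3. *If $0<\tau_k\le\frac12$, the substitution $w=\tau_k\tilde w$ turns $X^k$ into a system in $\mathcal S_d$ that is within $C\tau_k$ of a $k$-affine system in $\mathcal S_d$.*

*Proof.* Begin with $\mathcal F_1=\{\rho X_i\}$. Suppose that $\mathcal F_j$ is a compact family of derived fields whose values at $z$ are orthogonal to unit vectors $v_1,\dots,v_{j-1}$. Let $Y_j\in\mathcal F_j$ attain $\lambda_j=\max_{Z\in\mathcal F_j}\|Z(z)\|$. If $\lambda_j=0$, stop and set the remaining numbers to zero. Otherwise let $v_j=Y_j(z)/\lambda_j$.

For $|a_1|,\dots,|a_j|\le1$ and $i\le j$, define

$$\phi_j=e^{a_1Y_1}\circ\dots\circ e^{a_jY_j},\qquad T_{ij}=\big(e^{a_{i+1}Y_{i+1}}\circ\dots\circ e^{a_jY_j}\big)^*Y_i,$$

so that $\partial_{a_i}\phi_j=D\phi_j\,T_{ij}$. All these fields have Lipschitz constant $O(\rho)$, and the flow of $Y_i$ moves $z$ by at most $2\lambda_i$. Using the first inequality of (4) for earlier indices,

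$$T_{ij}(x)=\lambda_i(v_i+O(\rho))\qquad\text{for }\|x-z\|\le\sqrt d\,\lambda_j.\tag{5}$$

For $Z\in\mathcal F_j$, the field $Z'=(e^{a_jY_j})^*Z$ likewise satisfies $\|Z'(z)\|\le2\lambda_j$. By (5), there are unique constants $c_i$ for which

$$Z''=Z'-\sum_{i\le j}c_iT_{ij}$$

is orthogonal at $z$ to $v_1,\dots,v_j$. They satisfy $|c_i|\lambda_i\le3\lambda_j$, and $\|Z''(z)\|\le3\lambda_j$.

Let $\mathcal F_{j+1}$ consist of all such $Z''$, as $Z$ and $a$ vary. Since $|c_i|\le3^j$, these are derived fields of a level bounded in terms of $n$. This fixes $J$, after which $\rho_*$ is chosen small. Both parts of (4) now follow, the second because the $Y_j(z)$ are orthogonal.

Induction on $k$ gives, for each $X_\iota$ and each $a$, an identity of vector fields

$$\phi_k^*(\rho X_\iota)=\sum_{i\le k}\beta_iT_{ik}+Z,\qquad|\beta_i|\le C,\quad Z\in\mathcal F_{k+1}.\tag{6}$$

Identify $\mathbb C^{d-k}$ isometrically with $\{v_1,\dots,v_k\}^\perp$, using the identity if $k=0$. Set $\Pi_k(a,w)=\phi_k(z+\lambda_kw)$. Item 1 follows from (5).

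In (6), $\|Z(z+\lambda_kw)\|\le\lambda_{k+1}+\lambda_k\|w\|$. Consequently,

$$\Pi_k^*(\rho X_\iota)=(\beta,0)+O(\tau_k+\|w\|),$$

which gives item 2 for large $A_0$.

For item 3, write a field of $X^k$ as $(P,Q)$. By Cauchy's estimates in $w$, the substitution turns it into

$$\big(P(a,0),\ \tau_k^{-1}Q(a,0)+\partial_wQ(a,0)\tilde w\big)+O(\tau_k).$$

Enlarging $A_0$ places both this system and its affine part in $\mathcal S_d$. ∎

If $k$ is the last index with $\lambda_k>0$, then $\tau_k=0$ and $\{w=0\}$ is invariant. The map

$$\Pi=\Pi_k(\cdot,0):\mathbb D^k\to\mathcal B(z,\rho)$$

therefore relates a system in $\mathcal S_k$ to $\rho X/A_0$. It is called *the chart at $(z,\rho)$*.

A *step of size $\rho$* will mean either a word of size $\rho$, or a forward or backward trajectory of $X_0+\sum u_iX_i$ with $|u_i|\le1$ and duration at most $\rho$.

**Corollary 1.** *There is $A\ge A_0$ such that the following hold for $\rho\le\rho_*/A$.*

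1. *If $z'$ is reached from $z$ by at most three steps of size $\rho$, then $z'\in\mathcal B(z,A\rho)$ and $V(z',\rho)\le V(z,A\rho)$.*
2. *$\mathcal B(z,A\rho)$ contains the Euclidean ball of radius $V(z,\rho)$ about $z$.*
3. *$V(z,\rho)\ge c\rho^{d^2}W(z)$.*

*Proof.* In the chart at $(z,A\rho)$, the steps have size $A_0/A$. For large $A$ they remain in $\frac14\mathbb D^k$, so $z'\in\Pi(\frac14\mathbb D^k)\subset\mathcal B(z,A\rho)$.

If $k<d$, the derived fields are tangent to the chart, so $V(z',\rho)=0$. If $k=d$, then $V(z',\rho)\le C(A_0/A)\lambda_1\cdots\lambda_d$, and (4) completes item 1. In this case also $\|D\Pi^{-1}\|\le C/\lambda_d$, so the image of $\Pi$ contains a ball of radius $c\lambda_d$. This gives item 2.

For item 3, use the chart at $(z,\rho)$. Brackets in the chart are bounded at the origin, whence $(\rho/A_0)^{d^2}W(z)\le C\lambda_1\cdots\lambda_d$. ∎

In the remainder, $r_0=\rho_*^2/A^4$.

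### 3.3 Linear extensions

The next two lemmas pass from approximate invariance under vector fields to approximate invariance under their flows.

**Lemma 4.** *Let $F_1,F_2$ be holomorphic and bounded by $1$ on $|\zeta|<2$, with $|F_1F_2'-F_1'F_2|\le\varepsilon\le1$. Then $|F_1(0)F_2(\zeta)-F_2(0)F_1(\zeta)|\le C\varepsilon^c$ for $|\zeta|\le1$.*

*Proof.* By symmetry, assume $s=|F_1(0)|\ge|F_2(0)|$. The claim is immediate if $s\le\varepsilon^{1/4}$. Otherwise let $G=F_2-F_2(0)F_1/F_1(0)$.

By the maximum principle, there is a curve from $0$ to $|\zeta|=5/4$ on which $|F_1|>s/2$. Cover it by grid squares of side $cs$, on which $|F_1|\ge s/4$. There are $O(s^{-2})$ squares, so each point of the curve is joined to $0$ within them by a path of length $O(1/s)$.

Integrating $|(G/F_1)'|\le16\varepsilon/s^2$ along these paths gives $|G|\le C\varepsilon/s^3\le C\varepsilon^{1/4}$ on the curve. Lemma 1(3) completes the proof. ∎

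Consider a sequence of systems in $\mathcal S_d$, indexed by $\nu$, and numbers $N_\nu\ge1$. Take limits along a fixed nonprincipal ultrafilter. A sequence $\varepsilon_\nu$ is *negligible* if $N_\nu^{-1}\log|\varepsilon_\nu|\to-\infty$. Otherwise, $|\varepsilon_\nu|\ge e^{-CN_\nu}$ along the ultrafilter for some $C$.

Let $\mathcal O$ be the ring of uniformly bounded sequences of holomorphic functions on $\frac12\mathbb D^d$. Let $\mathcal I$ be the ideal of those whose supremum on $\mathcal B(0,r_0)$ is negligible. It has three properties.

- By (3), any fixed radius up to $\rho_*^2$ defines the same ideal.
- By Corollary 1(1), it is preserved by words of size $r_0$ and their inverses. By Cauchy's estimate along flows, it is also preserved by derived fields of size $r_0$.
- It is prime. Indeed, let $\Pi$ be the chart at $(0,Ar_0)$. Then $F\in\mathcal I$ exactly when $F\circ\Pi$ is negligible on $\frac14\mathbb D^k$. By Lemma 1(1), this fails exactly when the mean of $N_\nu^{-1}\log|F_\nu\circ\Pi|$ over that set stays bounded below. The latter property is preserved by products.

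Let $\mathbb F$ be the fraction field of $\mathcal O/\mathcal I$. Below, words are applied only a bounded number of times to functions initially defined on $\frac34\mathbb D^d$. For small $\rho_*$, the results thus remain in $\mathcal O$.

A *linear extension* is a system $\hat X_i(z,\xi)=(X_i(z),B_i(z)\xi)$, with $\xi\in\mathbb C^L$ for fixed $L$ and uniformly bounded holomorphic matrices $B_i$. Its derived fields and words are linear in $\xi$. They act on row vectors $\ell(z)$ through the functions $\ell(z)\xi$.

**Lemma 5.** *If a subspace $E\subset\mathbb F^L$ of rows is spanned by all iterated derivatives $\hat X_{i_1}\cdots\hat X_{i_j}\ell$, $j\ge0$, of finitely many rows $\ell$, then every word of $\hat X$ of size $r_0$ preserves $E$.*

*Proof.* Choose a basis $\ell_1,\dots,\ell_s$ among the spanning rows. Let $P=\ell_1\wedge\dots\wedge\ell_s$, with $P=1$ if $E=0$. Then $P$ is nonzero modulo $\mathcal I$, and a row $\ell$ lies in $E$ exactly when $\ell\wedge P$ vanishes modulo $\mathcal I$.

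Suppose that a derived field $\hat Y$ preserves $E$. Then $\hat YP$ is an $\mathbb F$-multiple of $P$, so the $2\times2$ minors of $(P,\hat YP)$ lie in $\mathcal I$. For $z\in\mathcal B(0,r_0)$ and $|\zeta|<2$, put

$$Q(\zeta)=\big((e^{\zeta\hat Y})^*P\big)(z).$$

The pair $(Q,Q')$ is the image of $(P,\hat YP)(e^{\zeta Y}z)$ under a bounded linear map, and $e^{\zeta Y}z\in\mathcal B(0,Ar_0)$. Its minors are therefore negligible. By Lemma 4, so are those of $(Q(0),Q(\pm1))$, uniformly in $z$.

Thus $(e^{\pm\hat Y})^*P$ is an $\mathbb F$-multiple of $P$. The multiple is nonzero because the flow is invertible. Hence $e^{\pm\hat Y}$ preserves $E$.

Finally, the $\hat X_i$ preserve $E$ by construction. This property passes to linear combinations. It also passes to $(e^{\hat Y})^*\hat Z$, which acts as the composition $(e^{\hat Y})^*\circ\hat Z\circ(e^{-\hat Y})^*$. Induction on the level completes the proof. ∎

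### 3.4 Induction on the dimension

The core estimate is the following assertion.

> $(\mathrm H_d)$ There is $C$ such that, for all $X\in\mathcal S_d$ and $N\ge1$,
> $$M(0,r_0)\ge e^{-N}\quad\Longrightarrow\quad\max_{\Gamma(0,r_0)}|F|\ge e^{-CN}.$$

It is trivial for $d=0$. Adding inactive coordinates shows that $(\mathrm H_d)$ implies $(\mathrm H_k)$ for $k<d$. It also applies to functions defined only on $\frac12\mathbb D^d$, by using the system $(2/b)X(\cdot/2)$ and (3).

The first step shows that the probe finds a point where the brackets are no more degenerate than a fixed power of $V$.

**Lemma 6.** *Suppose that $(\mathrm H_{d-1})$ holds. Then, for $X\in\mathcal S_d$ and $r\le r_0$,*

$$\max_{\Gamma(z,r)}W\ge V(z,r)^C.\tag{7}$$

*Proof. Step 1: $k$-affine systems with $k<d$, for $z=0$ and $r=r_0$.* If (7) fails, there is a sequence with $\max_\Gamma W_\nu<V_\nu(0,r_0)^\nu$. Take $N_\nu=-\log V_\nu(0,r_0)$. Then $W$ is negligible on $\Gamma=\Gamma(0,r_0)$, while $V(0,r_0)$ is not negligible.

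Apply Lemma 5 to the cotangent lift, with the $X_i$ as initial rows. The space $E$ is then spanned by the iterated brackets. Those of length at most $d$ suffice, since their span grows strictly with the length until it stabilizes. By Lemma 5, every derived field belongs to $E$. As $V(0,r_0)$ is not negligible, $\dim E=d$. Therefore one of the determinants defining $W$, say $G$, lies outside $\mathcal I$.

Brackets of $k$-affine fields are $k$-affine. Thus $G=\ell(a)\xi(w)$, where $\xi(w)$ lists the monomials of degree at most $d$. These monomials evolve by a linear extension of the $k$-dimensional $a$-system. Apply Lemma 5 to this extension and to $\ell$, and let $P=\ell_1\wedge\dots\wedge\ell_s$ be as in its proof.

By $(\mathrm H_k)$, there is $z'=(a',w')\in\Gamma$ at which $P(a')$ is not negligible. Each $\ell_j(a')\xi(w')$ is an iterated derivative of $G$ at $z'$, and is negligible by Lemma 2.

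For every word $\phi$ of size $r_0$, with lift $\hat\phi$, Lemma 5 shows that $(\hat\phi^*\ell\wedge P)(a')$ is negligible. Contracting with $\xi(w')$ shows that $G(\phi(z'))P(a')$ is negligible. Hence $G$ is negligible on $\mathcal B(z',r_0)$. By (3) and Corollary 1(1), it follows that $G\in\mathcal I$, a contradiction.

Both $V(0,r_0)$ and $\max_{\Gamma(0,r_0)}W$ are Lipschitz in $X$, and $V\le e^{-1}$. Consequently, for a large $C_1$, every system within distance $V(0,r_0)^{C_1}$ of a $k$-affine one satisfies

$$\max_{\Gamma(0,r_0)}W\ge V(0,r_0)^{C_1}.\tag{8}$$

*Step 2: general systems.* Assume $V(z,r)>0$. Let $s=rb^{-l}$ and $\rho=A_0s/r_0$, where $l$ is a large constant. Apply Lemma 3 at $(z,\rho)$. Since $V(z,s)>0$ by (3), the proof of Corollary 1 shows that $\lambda_d>0$. Put

$$\Lambda=1+\log\frac{V(z,\rho)}{V(z,s)},\qquad L_k=\log\frac{3^{d-k}\lambda_k}{\lambda_d}.$$

Then $L_0\ge\dots\ge L_d=0$ and $\log(1/\tau_k)=L_k-L_{k+1}-\log3$.

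For any prescribed $C_2$, if $l$ is large enough then some $k<d$ satisfies

$$L_k\ge C_2(\Lambda+L_{k+1}).\tag{9}$$

Otherwise, descending induction gives $L_0\le C_3\Lambda$, with $C_3$ independent of $l$. Write $v=-\log V(z,\rho)$, so that $v\ge\log(1/\rho)-C$. By (4) and (2),

$$L_0\ge\frac vd-C,\qquad\Lambda\le1+\frac{2\log(A_0/r_0)}{\log(1/\rho)}\,v.$$

These inequalities are incompatible once $\rho$ is small enough.

Take $k$ as in (9). For large $C_2$ one has $\tau_k\le\frac12$, so Lemma 3(3) gives a rescaled system $\tilde X$. It is the pull-back of $sX/r_0$ by a map whose Jacobian at the origin has modulus

$$\mathcal J=\lambda_1\cdots\lambda_k\lambda_{k+1}^{d-k}\le1.$$

Hence $\tilde V(0,r_0)=V(z,s)/\mathcal J$, and (4) gives

$$-\log\tilde V(0,r_0)\le\Lambda+dL_{k+1}.$$

For large $C_2$, inequality (9) therefore implies $C\tau_k\le\tilde V(0,r_0)^{C_1}$, so (8) applies to $\tilde X$. Returning to the original coordinates,

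$$\max_{\Gamma(z,s)}W\ge\tfrac12\mathcal J\,\tilde V(0,r_0)^{C_1}\ge\tfrac12V(z,s)^{C_1}.$$

Since $\Gamma(z,s)\subset\Gamma(z,r)$, inequality (3) yields (7). ∎

The second step shows that $F$ cannot vanish to high order at every point of the probe.

**Lemma 7.** *Suppose that $(\mathrm H_{d-1})$ holds. For each $\eta>0$ there is $\rho_\eta>0$ with the following property. If $X\in\mathcal S_d$, $N\ge1$, and $M(0,r_0)\ge e^{-N}$, then*

$$M(z',\rho)\ge\rho^{\eta N}$$

*for some $z'\in\Gamma(0,r_0)$ and some $\rho\in[\rho_\eta,r_0]$.*

*Proof.* Otherwise there is a sequence of data for which

$$M_\nu(z',\rho)<\rho^{\eta N_\nu}\qquad\text{for all }z'\in\Gamma_\nu(0,r_0),\quad 1/\nu\le\rho\le r_0.\tag{10}$$

Pass to a subsequence along which the systems converge locally uniformly and $\mu_\nu=V_\nu(0,r_0)$ converges.

*Case 1: $\lim\mu_\nu>0$.* By Corollary 1 and (3), there is $s$ such that each $\mathcal B_\nu(z',\rho)$ in (10) contains the Euclidean ball of radius $\rho^s$ about $z'$. By Lemma 1(1), a subsequence of $N_\nu^{-1}\log|F_\nu|$ converges to a plurisubharmonic $\psi\not\equiv-\infty$.

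Inequality (10) shows that $\psi$ has Lelong number at least $\eta/s$ at every point of the limiting set $\Gamma(0,r_0)$. By Lemma 1(2), a nonzero holomorphic germ at $0$ vanishes on this set. By Lemma 2, it vanishes on a ball $\mathcal B(0,\rho)$ of the limiting system. That ball has interior because the limiting $V$ is positive, which is a contradiction.

*Case 2: $\mu_\nu\to0$.* Drop the index $\nu$. Apply Lemma 3 at $(0,A_0b^{-l})$, with $l$ fixed so that $A_0b^{-l}\le r_0$. By (4), some $k<d$ has $\tau_k\le C\mu^{1/d^2}$.

Let $\bar X\in\mathcal S_k$ consist of the $a$-components of $X^k$ on $\{w=0\}$. A perturbation of $X^k$ of size $\tau_k$ makes this slice invariant. Hence words and trajectories of $\bar X$ starting at $0$ approximate those of $X^k$ to within $C\tau_k$.

By (3), some $x\in\mathcal B(0,r_0b^{-l})$ has $|F(x)|\ge e^{-CN}$. It lies within $C\tau_k$ of $\Pi_k(\bar a,0)$ for some $\bar a\in\bar{\mathcal B}(0,r_0)$. Apply $(\mathrm H_k)$ to $\bar X$ and the function

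$$a\longmapsto F\big(\Pi_k(a,0)+x-\Pi_k(\bar a,0)\big).$$

This gives $z'\in\Gamma(0,r_0)$ and a point $x'$ such that

$$\|x'-z'\|\le C\mu^{1/d^2},\qquad|F(x')|\ge e^{-C_4N}.\tag{11}$$

If $\mu=0$ and $\nu$ is large, this already contradicts (10). Assume therefore that $\mu>0$.

Fix $r=r_0b^{-l'}$ so small that

$$\eta\log\frac1{A^3r}\ge2C_4.\tag{12}$$

Let $\Gamma(z_1,r)$ be a piece containing $z'$. Corollary 1(1) gives $V(z_1,Ar_0)\ge\mu$. By (3) and Lemma 6, the same piece contains a point $z''$ with $W(z'')\ge\mu^{C_r}$, where $C_r$ does not depend on $\nu$.

Define

$$M_2(s,\rho)=\sup\{|F(\phi(x))|:\|x-z''\|\le s,\ \phi\text{ a word of size }\rho\}.$$

Since $z'\in\mathcal B(z'',Ar)$ and words are bi-Lipschitz, (11) gives $M_2(\mu^\beta,Ar)\ge e^{-C_4N}$ for $\beta=1/(2d^2)$ and large $\nu$.

The function $\log M_2$ is jointly convex in $(\log s,\log\rho)$ and nonpositive at $(\rho_*,\rho_*)$. As in (3), it follows that

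$$M_2\big(\mu^{\beta\gamma},(Ar)^\gamma\big)\ge e^{-2C_4\gamma N}\qquad(\gamma\ge1).$$

Choose $\gamma=(C_r+1)/\beta$ and $\rho=(Ar)^\gamma$, both independent of $\nu$. Because $\mu\to0$, eventually

$$\mu^{\beta\gamma}\le c\rho^{d^2}W(z'')\le V(z'',\rho).$$

By Corollary 1(2), the Euclidean ball of radius $\mu^{\beta\gamma}$ about $z''$ then lies in $\mathcal B(z'',A\rho)$. Corollary 1(1) and (12) give

$$M(z'',A^2\rho)\ge e^{-2C_4\gamma N}\ge(A^3r)^{\gamma\eta N}\ge(A^2\rho)^{\eta N},$$

contradicting (10). ∎

The following is the main result. Let $x^*$ be the unperturbed state of (1) under the probe $u_T$.

**Theorem 1.** *There exist $C,c>0$, depending only on $n,m,R,K,T_f$, with the following property. Let $\sigma\in\Sigma$ and $0<T\le\min\{\frac12,T_f\}$. Every holomorphic $F$ on $\mathcal R+R\,\mathbb D^n$ with $|F|\le1$ satisfies*

$$\sup_{\mathcal R}|F|\le C\Big(\max_{t\in T\mathcal C}|F(x^*(t))|\Big)^{c/\log(1/T)}.\tag{13}$$

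*Proof.* It is first shown that $(\mathrm H_{d-1})$ implies $(\mathrm H_d)$. Let $\mathcal E(N)$ be the supremum of $-\log\max_{\Gamma(0,r_0)}|F|$ over all data in dimension $d$ with $M(0,r_0)\ge e^{-N}$.

First, $\mathcal E(1)<\infty$. Otherwise Montel's theorem would give limiting data with $F=0$ on $\Gamma(0,r_0)$ and $M(0,r_0)\ge e^{-1}$, contrary to Lemma 2 and (3).

Next, let $N\ge1$, and take $z',\rho$ from Lemma 7 with $\eta=1/(8\log(A_0/r_0))$. Let $r=r_0b^{-l}$ be largest subject to $\rho_1:=A_0r/r_0\le\rho$. Choose a piece $\Gamma(z_1,r)$ containing $z'$. By Corollary 1(1),

$$M(z_1,A\rho)\ge\rho^{\eta N}\ge(A\rho)^{2\eta N}.$$

Inequality (2) and $\rho_1\ge\rho_\eta/b$ then give

$$M(z_1,r)\ge e^{-N/2}M(z_1,\rho_1),\qquad M(z_1,\rho_1)\ge e^{-CN}.$$

Pass to the chart $\Pi$ at $(z_1,\rho_1)$, adding inactive coordinates if necessary. It maps the new sets $\Gamma(0,r_0)$ and $\mathcal B(0,r_0)$ onto $\Gamma(z_1,r)$ and $\mathcal B(z_1,r)$. The function $F\circ\Pi/M(z_1,\rho_1)$ is bounded by $1$ and satisfies the original hypothesis with $N/2$ in place of $N$. Therefore

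$$\mathcal E(N)\le CN+\mathcal E(N/2).$$

Summing gives $\mathcal E(N)\le2CN+\mathcal E(1)$, which is $(\mathrm H_d)$. By induction, $(\mathrm H_n)$ holds.

Now rescale state and time using $R$ and $K$, so that the plant defines a system in $\mathcal S_n$ about each reachable point. Let $\varepsilon$ be the maximum in (13). The probe has an initial piece of normalized duration $r\in[cT,r_0]$. Applying $(\mathrm H_n)$ to $rX/r_0$ gives $M(x_0,r)\le C\varepsilon^c$. Hence, by (3),

$$M(x_0,r_0)\le C\varepsilon^{c/\log(1/T)}.$$

If $z'$ follows $z$ on an admissible trajectory within normalized time $r_0$, then

$$M(z',r_0)\le M(z,Ar_0)\le M(z,r_0)^c.$$

A bounded number of such steps reaches every point of $\mathcal R$, proving (13). ∎

**Theorem 2.** *There exist $C,c>0$, depending only on $\Sigma$, such that for all $\sigma,\hat\sigma\in\Sigma$ and $0<T\le\min\{\frac12,T_f\}$,*

$$\sup_u\max_{t\le T_f}\|y^u_\sigma(t)-y^u_{\hat\sigma}(t)\|\le C\Big(\max_{t\le T}\|y^{u_T}_\sigma(t)-y^{u_T}_{\hat\sigma}(t)\|\Big)^{c/\log(1/T)}.\tag{14}$$

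*Proof.* Driven by a common input, the two plants form a system of dimension $2n$ that satisfies Assumption 1 with bound $2K$. Apply Theorem 1 to each component of $(q(x)-\hat q(\hat x))/(2K)$. ∎

## 4. Robust Adaptive Safety

In this section, constants depend on $\Sigma$, the duration $T$ is as in Theorem 2, and $\Upsilon$ is below a threshold determined by $\Sigma$. By Gronwall's inequality, the state and measurement of (1) then stay within $C_0\Upsilon$ of their unperturbed values under the same input.

After applying $u_T$, call $\hat\sigma\in\Sigma$ *consistent* if

$$\sup_{t\le T}\|y(t)-y^{u_T}_{\hat\sigma}(t)\|\le C_0\Upsilon.$$

The true plant is consistent. By Theorem 2, every consistent model predicts every response with error at most

$$C\,\Upsilon^{c/\log(1/T)}.\tag{15}$$

This solves the first part of Problem 1. With state measurements, a convex condition recovers the uncertainty itself.

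**Corollary 2.** *Suppose that $q(x)=x$. Let $\hat f,\hat g$ be holomorphic and bounded by $K$ on $\mathcal R+R\,\mathbb D^n$, and suppose that*

$$\Big\|y(t)-y(0)-\int_0^t\big(\hat f(y)+\hat g(y)u_T\big)\,ds\Big\|\le C_0'\Upsilon\qquad(t\le T),\tag{16}$$

*where the constant $C_0'$ is large enough that $(f,g)$ satisfies (16). Then*

$$\sup_{\mathcal R}\big(\|\hat f-f\|+\|\hat g-g\|\big)\le C\,\Upsilon^{c/\log(1/T)}.$$

*Proof.* Since $y=x^*+O(\Upsilon)$, the integral of $(\hat f-f)(x^*)+(\hat g-g)(x^*)u_T$ over any subinterval is $O(\Upsilon)$. Use gaps of length comparable to $T\sqrt\Upsilon$, as in Lemma 2. This bounds $\hat f-f$ and $\hat g-g$ by $C\sqrt\Upsilon/T$ at $x^*(t)$ for all $t\in T\mathcal C$. Apply Theorem 1 to their components, noting that $T^{-c/\log(1/T)}$ is constant. ∎

**Remark 1.** Consider the model $f+gu+\Delta\theta^*$ of [5], with the admissible models obeying these holomorphic bounds. Corollary 2 then controls $\Delta(x)(\hat\theta-\theta^*)$ at every reachable state. The constants do not depend on the number of parameters, the singular values of $\Delta$, or changes in its nullspace. Nonlinear parameterizations are covered in the same way.

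**Remark 2.** Stopping Definition 1 at depth $l$ changes $u^*$ on a set of measure at most $((m+2)/b)^l$. Since outputs are Lipschitz in time, a number of switches and samples polynomial in $1/\Upsilon$ suffices for (15).

Let safety mean $h(q(x(t)))\ge0$ on $[0,T_f]$, for a known, locally Lipschitz function $h$. The best margin attainable with a known plant and no perturbations is

$$h^*(\sigma)=\sup_u\min_{t\le T_f}h(y^u_\sigma(t)).$$

Consider the following controller. It applies $u_T$ and selects any consistent $\hat\sigma$. It then continues the input so as to maximize, to within $T$, the margin predicted by $\hat\sigma$.

**Theorem 3.** *There exist $C,c>0$, depending only on $\Sigma$ and $h$, such that for every $\sigma\in\Sigma$ and all admissible perturbations this controller achieves*

$$\min_{t\le T_f}h(q(x(t)))\ge h^*(\sigma)-C\big(T+\Upsilon^{c/\log(1/T)}\big).\tag{17}$$

*For small $\Upsilon>0$ and $T=\exp(-\sqrt{\log(1/\Upsilon)})$, it therefore keeps safe every plant in $\Sigma$ for which*

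$$h^*(\sigma)\ge C\exp\big(-c\sqrt{\log(1/\Upsilon)}\big).\tag{18}$$

*Proof.* Take an input whose margin for $\sigma$ is at least $h^*(\sigma)-T$, and replace its restriction to $[0,T]$ by $u_T$. By Gronwall's inequality, its output changes by at most $CT$. Thus some continuation of the probe has margin at least $h^*(\sigma)-CT$.

By (15), the margins of any input for $\sigma$ and for $\hat\sigma$ differ by at most $C\Upsilon^{c/\log(1/T)}$. Apply this once to that continuation and once to the selected input. The perturbations cost a further $O(\Upsilon)$, which gives (17). Substituting the stated $T$ gives (18). ∎

**Remark 3.** The proof applies to any Lipschitz functional of the output, so the margin may include a terminal constraint $h_f(q(x(T_f)))\ge0$. Suppose that $x_0$, and every state satisfying this constraint, initializes a plant in $\Sigma$ whose margin obeys (18). Restarting the controller at multiples of $T_f$ then gives safety for all time.

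## 5. Case Studies

### 5.1 Optimality of the rates

For an integer $k\ge1$ and $\theta=\pm1$, consider

$$\dot x_1=1,\qquad\dot x_2=u,\qquad\dot x_3=\theta k4^{-k}x_1^{k-1},\qquad x(0)=0,$$

with $q(x)=(x_1+\beta,x_2,x_3)$ and $0\le\beta\le1$. All these plants belong to the class with $n=3$, $R=T_f=1$, and $K=5$. They satisfy $x_3(t)=\theta(t/4)^k$.

Under any input, the outputs for the two signs differ by at most $2(T/4)^k$ on $[0,T]$, and by $2\cdot4^{-k}$ at $t=1$. Letting $k\to\infty$ shows that no input can achieve an exponent greater than $\log4/\log(4/T)$ in (14).

For safety, take $h(y)=y_2y_3+1-y_1$. Given a small $\Upsilon$, set

$$k=\big\lceil\sqrt{\log(1/\Upsilon)}\big\rceil,\qquad\tau=4\Upsilon^{1/k}\le1,\qquad\beta=4^{-k}(1-\tau/2).$$

Under $u=\theta$, the value of $h$ decreases in time and ends at $4^{-k}\tau/2$. Hence both plants satisfy

$$h^*(\sigma)\ge4^{-k}\tau/2\ge\exp\big(-3\sqrt{\log(1/\Upsilon)}\big).$$

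On $[0,\tau]$, the noise $\delta=(0,0,-x_3)$ is admissible and hides $\theta$. Any deterministic causal controller thus applies the same input to both plants on this interval. For one sign, $\theta x_2(\tau)\le0$, and so $\theta x_2(1)\le1-\tau$. That plant has $h(q(x(1)))\le-4^{-k}\tau/2<0$.

The threshold (18) is therefore optimal for this class up to its constants, even among controllers that keep adapting throughout the horizon.

### 5.2 Failure of generic inputs

Let $m=1$, and let $u_0$ be a polynomial input. Consider

$$\dot x_1=1,\qquad\dot x_2=u,\qquad x(0)=0,\qquad q(x)=\epsilon\Big(x_2-\int_0^{x_1}u_0(s)\,ds\Big).$$

For small $\epsilon>0$, this plant belongs to the class with $n=2$ and $R=K=T_f=1$. Its output vanishes under $u_0$ but not under all inputs. Thus $u_0$ satisfies no Hölder estimate of the form (14).

For each integer $j$, the admissible smooth inputs satisfying such an estimate with constant $j$ and exponent $1/j$ form a closed set. This set contains no polynomial, so it is nowhere dense. The smooth inputs with Hölder stability therefore form a meagre set, although a generic smooth input is universal for exact data [11].

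## 6. Conclusion

A fixed self-similar input was shown to identify, in arbitrarily short time and with uniform Hölder stability, the finite-horizon behavior of analytic control-affine systems of bounded dimension and bounded holomorphic norm. Neither a parameterization nor a rank condition is needed. The resulting loss of safety margin is at most $C\exp(-c\sqrt{\log(1/\Upsilon)})$, and this form cannot be improved.

The constants were obtained by compactness, and no efficient procedure was given for selecting a consistent model from output data. Explicit exponents and a recursive implementation remain open.
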